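\documentclass[runningheads,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd}

\renewcommand{\phi}{\varphi}
\newcommand{\Nat}{\mathbb N}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\MM}{\mathcal M}
\newcommand{\KK}{\mathcal K}
\newcommand{\SAT}{\mathsf{SAT}}
\newcommand{\VAL}{\mathsf{VAL}}
\newcommand{\lis}{\mathsf{lis}}
\newcommand{\bnd}{\mathsf{bnd}}
\newcommand{\noe}{\mathsf{noe}}
\newcommand{\str}{\mathsf{str}}
\newcommand{\Kr}{\mathsf K}
\newcommand{\Br}{\mathsf{Bar}}
\newcommand{\Dup}{\mathsf{Dup}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\Ax}{\mathsf{Ax}}
\newcommand{\nil}{[\,]}
\newcommand{\cons}{\mathbin{::}}
\newcommand{\ins}[1]{\mathsf{#1}}
\newcommand{\GS}{\Game\Sigma^0_3}
\newcommand{\GP}{\Game\Pi^0_3}
\newenvironment{proofqed}{\begin{proof}}{\qed\end{proof}}

\title{Trakhtenbrot's Theorem for Noetherian Types}
\author{Claude}
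\date{Autonomous unpublished manuscript}
\subtitle{Constructive Finiteness and $G_{\delta\sigma}$ Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study first-order satisfiability and validity on finite domains when finiteness is understood constructively and neither relations nor equality need be decidable. Reasoning classically about Heyting-valued models, we show that satisfiability over Noetherian (inductively finite) domains is $\GS$-complete: it is exactly as hard as determining the winner of an effective $G_{\delta\sigma}$ game. This also holds over Kripke models, and it holds for every signature with equality or a relation symbol of positive arity, all other signatures being decidable. For the same signatures, validity is $\Pi^0_1$-complete over listable and over bounded domains, and $\Pi^1_1$-complete over streamless Kripke models. In contrast, a sentence without equality and function symbols is valid in all streamless Heyting-valued models if and only if it is intuitionistically derivable.
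\end{abstract}

\section{Introduction}

Since Trakhtenbrot's work~\cite{Tra50}, the decision problem for finite structures has had a definite answer. Finite satisfiability is enumerable but undecidable, so finite validity admits no complete calculus. The signature determines where undecidability begins: one binary relation symbol suffices, while monadic logic and the language of pure equality are decidable (see~\cite{BGG97}).

Kirst and Larchey-Wendling~\cite{KL20,KL22} carried the classification by signatures into constructive type theory. Their approach to finite model theory rests on two choices. A domain counts as finite if it can be listed, and relation symbols must denote decidable predicates. They prove that a model of this kind can be replaced by one on $\{0,\dots,n-1\}$, so that the classical picture is recovered. They also point out that other definitions of finiteness need not agree with theirs constructively. This leaves a basic question: what is the first-order logic of finite structures if these two choices are not made?

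Concerning finiteness, Coquand and Spiwack~\cite{CS10} distinguish four successively weaker notions. A type is \emph{listable} if some list contains all its elements, and \emph{bounded} if all lists of some fixed length contain a duplicate. It is \emph{Noetherian} if, in the sense of an inductive definition, a list that keeps being extended must eventually contain a duplicate. It is \emph{streamless} if every infinite sequence contains a duplicate. Noetherianness is the notion that supports proofs by induction without providing a bound on the size. It amounts to saying that equality is an almost-full relation~\cite{FUV16}. Since classical mathematics identifies all four notions, they have to be compared in models of constructive mathematics. We use Heyting-valued models, which include Kripke models.

Concerning undecidable relations, intuitionistic logic is known to be undecidable with one unary predicate~\cite{MMO65} and with equality alone~\cite{Lif67}. Closest to our subject, Rybakov~\cite{Ryb25} shows that it is recursively inseparable from the logic of Kripke frames with finite domains, even with one unary predicate and two variables. Another line of work restricts the set of worlds, requiring it to be finite~\cite{Skv05} or to have no infinite ascending chain~\cite{Ryb26}. Frames of the latter kind are also called Noetherian, but ours is a condition on individuals. To our knowledge, the logic of Noetherian domains has not been considered before.

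That logic turns out to lie far outside the arithmetical hierarchy. The reason is that elements which look different at one stage of knowledge may be identified later. A Noetherian domain can therefore host an infinite computation, as long as only finitely many memory cells are kept forever. This is a $\Sigma^0_3$ condition, and the branching of intuitionistic models turns it into the winning condition of a game. For every signature with equality or a relation symbol of positive arity, we obtain the following classification of validity.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
domain & Heyting-valued models & Kripke models\\\hline
listable or bounded & $\Pi^0_1$-complete & $\Pi^0_1$-complete\\
Noetherian & $\GP$-complete & $\GP$-complete\\
streamless & intuitionistic derivability$^\dagger$ & $\Pi^1_1$-complete
\end{tabular}
\end{center}
The entry marked $\dagger$ is proved only for signatures without equality and function symbols. The first row is close to known results and is included for comparison. Our main contributions are the following:
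\begin{itemize}
\item we determine the exact complexity of Noetherian satisfiability and validity for all signatures. In the undecidable cases, not even a computable calculus with an $\omega$-rule is complete;
\item we characterise Noetherian validity by an infinite game, and we identify the least ordinal that bounds the ranks of the Kripke models needed;
\item we show that the logic of streamless domains depends on the semantics, and that in the case marked $\dagger$ the usual calculus is complete for it.
\end{itemize}

Section~\ref{sec:prelim} introduces the models, the notions of finiteness and the games from which we reduce. Section~\ref{sec:custom} encodes these games in a convenient signature, which Section~\ref{sec:compress} compresses to one unary predicate or to equality. Section~\ref{sec:upper} proves the upper bounds. The classification is assembled in Section~\ref{sec:class} and discussed in Section~\ref{sec:disc}.

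\section{First-Order Logic over Finite Types}\label{sec:prelim}

Our metatheory is ZFC. All complexity classes are lightface, and hardness refers to computable many-one reductions.

\subsection{Heyting-Valued Models}\label{sec:models}

A signature $\Sigma$ consists of decidable sets of function and relation symbols with computable arities, and it may or may not contain equality. It is \emph{trivial} if it does not contain equality and all its relation symbols are nullary. Formulas are built with $\bot,\land,\lor,\to,\forall,\exists$. We use the semantics of Fourman and Scott~\cite{FS79}, which is Tarski's semantics for an inhabited domain, read inside a sheaf model.

\begin{definition}
A \emph{model} consists of a complete Heyting algebra $H$, a set $D$, and values $\sem{a=b},\sem{R\,\vec a}\in H$ for arguments from $D$. Writing $Ea$ for $\sem{a=a}$, we require
\begin{gather*}
\sem{a=b}=\sem{b=a},\qquad \sem{a=b}\land\sem{b=c}\le\sem{a=c},\\
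\textstyle\sem{R\,\vec a}\land\bigwedge_i\sem{a_i=b_i}\le\sem{R\,\vec b},\qquad \bigvee_a Ea=\top.
\end{gather*}
Connectives are evaluated in $H$, and
\[\textstyle\sem{\forall x.A}:=\bigwedge_a(Ea\to\sem{A(a)}),\qquad\sem{\exists x.A}:=\bigvee_a(Ea\land\sem{A(a)}).\]
A sentence $\phi$ is \emph{refuted} if $\sem\phi\ne\top$, and \emph{satisfied} if $\sem\phi=\top\neq\bot$.
\end{definition}

Every model has an equality, whether or not $\Sigma$ mentions it. Function symbols denote total functional relations and are read through their graphs.

A \emph{Kripke model} is a model in which $H$ is the algebra of upward closed subsets of a poset $W$. We then write $w\Vdash A$ for $w\in\sem A$, say that $a$ \emph{exists} at $w$ if $w\in Ea$, and let $D_w$ be the set of elements existing at $w$, modulo equality at $w$. When defining Kripke models we specify atoms only for existing arguments, the others being false. Intuitionistic logic with equality is sound for all models and complete for Kripke models~\cite{TvD88}.

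The \emph{restriction} of a model to $U\in H$ has the algebra $\{V\mid V\le U\}$ and gives $A$ the value $U\land\sem A$. We shall use three elementary facts without comment:
\begin{itemize}
\item if $U\nleq V$ and $U\le\bigvee_jX_j$, then $U\land X_j\nleq V$ for some $j$;
\item if $U\nleq\sem{A\to B}$, then $U\land\sem A\nleq\sem B$;
\item if $U\nleq\sem{\forall x.A}$, then $U\land Ea\nleq\sem{A(a)}$ for some $a$.
\end{itemize}

\subsection{Finiteness}

Listability and boundedness are expressed by the sentences
\[\textstyle\lambda_n:=\exists x_1\dots x_n\forall y.\bigvee_i y=x_i,\qquad
\beta_n:=\forall x_0\dots x_n.\bigvee_{i<j}x_i=x_j\qquad(n\ge1).\]
A type is Noetherian if $\Br\,\nil$ holds for the inductive predicate on lists given by
\[\frac{\Dup\,l}{\Br\,l}\qquad\qquad\frac{\forall a.\ \Br\,(a\cons l)}{\Br\,l}\]
where $\Dup\,l$ says that two entries of $l$ are equal.\footnote{All notions are taken as propositions. The proof-relevant variant of Noetherianness implies that equality is decidable~\cite{FUV16} and is not considered here.} In a model we accordingly put $\Dup(l):=\bigvee_{i<j}\sem{l_i=l_j}$ and, for ordinals $\alpha$,
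\[\textstyle\Br_\alpha(l):=\Dup(l)\lor\bigwedge_a\bigl(Ea\to\bigvee_{\gamma<\alpha}\Br_\gamma(a\cons l)\bigr).\]
These stages increase and eventually reach the least solution of the equation $\Br(l)=\Dup(l)\lor\bigwedge_a(Ea\to\Br(a\cons l))$. Finally, a \emph{stream on $U\in H$} is a map $F:\Nat\times D\to H$ with $F(n,a)\land F(n,b)\le\sem{a=b}$ and $U\le\bigvee_aF(n,a)$ for all $n$.

\begin{definition}
A model is
\begin{itemize}
\item \emph{listable} if $\bigvee_n\sem{\lambda_n}=\top$, and \emph{bounded} if $\bigvee_n\sem{\beta_n}=\top$;
\item \emph{Noetherian} if $\Br(\nil)=\top$; the least $\alpha$ with $\Br_\alpha(\nil)=\top$ is then its \emph{rank};
\item \emph{streamless} if $U\le\bigvee_{i<j}\bigvee_{a,b}F(i,a)\land F(j,b)\land\sem{a=b}$ for every $U$ and every stream $F$ on $U$.
\end{itemize}
For $\mathsf c\in\{\lis,\bnd,\noe,\str\}$, the set $\SAT_{\mathsf c}(\Sigma)$ consists of the sentences over $\Sigma$ satisfied in some model of the respective kind, and $\VAL_{\mathsf c}(\Sigma)$ of those refuted in none. A superscript $\Kr$ restricts both notions to Kripke models.
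\end{definition}

Each of the four properties constructively implies the next~\cite{CS10}, so the same implications hold for models. All four are preserved by restriction, as is being a Kripke model. Hence $\phi\in\SAT_{\mathsf c}$ iff $\neg\phi\notin\VAL_{\mathsf c}$, and likewise with superscript~$\Kr$. Note also that $\Br(l)\land Ea\le\Br(a\cons l)$, so that $\bigwedge_{a\in l}Ea\le\Br(l)$ in Noetherian models.

In a Kripke model, the \emph{limit} of a chain $w_0\le w_1\le\cdots$ is the set of elements that exist at some $w_n$, modulo equality at some $w_n$.

\begin{lemma}\label{lem:kripke}
A Kripke model is streamless iff every $D_w$ is finite. It is Noetherian iff the limit of every chain is finite.
\end{lemma}
\begin{proofqed}
Suppose that $a_0,a_1,\dots$ exist and are pairwise unequal at $w$. Let $U$ be the cone above $w$, put $F(n,a_n):=U$, and let $F$ be empty elsewhere. This stream has no duplicate at $w$. Conversely, a stream on $U$ determines a sequence in $D_w$ for each $w\in U$, which has a duplicate if $D_w$ is finite.

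For the second claim write $l_k:=[a_{k-1},\dots,a_0]$. If $w_0\notin\Br(\nil)$, the fixpoint equation successively yields $w_{k+1}\ge w_k$ and $a_k$ existing at $w_{k+1}$ such that $w_{k+1}\notin\Br(l_{k+1})$. As $w_k\notin\Dup(l_k)$ for all $k$, the limit of this chain is infinite. Conversely, suppose that the model is Noetherian and $a_0,a_1,\dots$ are distinct in the limit of $(w_n)_n$. Let $\alpha_k$ be least such that $\Br_{\alpha_k}(l_k)$ contains some $w_n$. We may take $n$ so large that $a_k$ exists at $w_n$. Since $w_n\notin\Dup(l_k)$, we get $\alpha_{k+1}<\alpha_k$. This cannot hold for all $k$.
\end{proofqed}

\subsection{A Pigeonhole Principle in the Limit}

General models have no worlds, so we need a substitute for Lemma~\ref{lem:kripke}. Fix a Noetherian model. Let $C\subseteq D$ be finite, and let $I$ be a finite set of sentences with parameters from $C$ that includes all equations between them. For $U\le\bigwedge_{a\in C}Ea$ and each of the finitely many repetition-free lists $l$ over $C$, let $r_U(l)$ be the least $\alpha$ with $U\le\Br_\alpha(l)$.

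We call such a $U$ \emph{stable} for $(V,C,I)$ if $U\nleq V$ and every $U'\le U$ with $U'\nleq V$ satisfies
\[r_{U'}=r_U\qquad\text{and}\qquad\{A\in I\mid U'\le\sem A\}=\{A\in I\mid U\le\sem A\}.\]

\begin{lemma}\label{lem:php}
In a Noetherian model the following hold.
\begin{enumerate}
\item If $U\le\bigwedge_{a\in C}Ea$ and $U\nleq V$, then some $U'\le U$ is stable for $(V,C,I)$.
\item Let $U_0\ge U_1\ge\cdots$ and $C_0\subseteq C_1\subseteq\cdots$, where $U_n$ is stable for $(V_n,C_n,I_n)$. For every sequence $a_0,a_1,\dots$ in $\bigcup_nC_n$ there are $i<j$ and $n$ with $U_n\le\sem{a_i=a_j}$.
\end{enumerate}
\end{lemma}
\begin{proofqed}
(1) Shrinking $U$ can only lower the finitely many ordinals $r_U(l)$ and enlarge a subset of the finite set $I$. A proper change is thus possible only finitely often.

(2) Suppose not. Then the lists $l_k:=[a_{k-1},\dots,a_0]$ are repetition-free. For large $n$, the ordinal $r_{U_n}(l_k)$ is defined and has a constant value $\alpha_k$. Fix $k$ and take $n$ large enough for both $l_k$ and $l_{k+1}$. Then
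\[\textstyle U_n\le\bigvee_{i<j<k}\sem{a_i=a_j}\lor\bigvee_{\gamma<\alpha_k}\Br_\gamma(l_{k+1}),\]
so $U_n\land X\nleq V_n$ for one of the joinands $X$. If $X$ is the value of an equation, stability gives $U_n\le X$, contrary to our assumption. Hence $X=\Br_\gamma(l_{k+1})$ with $\gamma<\alpha_k$, and stability gives $\alpha_{k+1}\le\gamma$. So the $\alpha_k$ descend forever.
\end{proofqed}

\subsection{Games and Seed Problems}

In the game with payoff $\mathcal A\subseteq\Nat^\Nat$, players I and II alternately choose numbers, and I wins if the resulting sequence lies in $\mathcal A$. For a pointclass $\Gamma$, the class $\Game\Gamma$ consists of the sets
\[\{e\mid\text{I has a winning strategy for the payoff }\mathcal A_e\}\]
with $\mathcal A\subseteq\Nat\times\Nat^\Nat$ in $\Gamma$. Games with $\Sigma^0_3$ payoff are determined~\cite{Dav64}. Consequently $\GP$ consists of the complements of the sets in $\GS$, and $\Sigma^1_1\cup\Pi^1_1\subseteq\GS\subseteq\Delta^1_2$ (see~\cite{Mos09}).

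We bring these games into a form suitable for encoding. The winning condition we use is a relative of the one studied for pushdown games in~\cite{CDT02}.

\begin{definition}
A \emph{machine} has $k\ge1$ counters and finitely many states, each carrying one of the following instructions.
\begin{center}
\begin{tabular}{l@{\quad}l}
$\ins{inc}(i,q')$ & increment counter $i$ and go to $q'$\\
$\ins{dec}(i,q',q'')$ & go to $q'$ if counter $i$ is zero, else decrement it and go to $q''$\\
$\ins{or}(q',q'')$ & the player \emph{Prover} chooses the next state\\
$\ins{and}(q',q'')$ & the player \emph{Refuter} chooses the next state\\
$\ins{guess}(i,q')$ & Refuter gives counter $i$ any value; go to $q'$\\
$\ins{halt}$ & the play ends
\end{tabular}
\end{center}
Plays start in a state $q_0$ with all counters zero. A play is \emph{recurrent} if it is infinite and no counter tends to infinity. A machine is \emph{deterministic} if it uses only $\ins{inc}$ and $\ins{dec}$.
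\end{definition}

\begin{lemma}\label{lem:seed}\leavevmode
\begin{enumerate}
\item It is $\GS$-hard whether Refuter can force a recurrent play of a given machine without $\ins{guess}$.
\item It is $\Sigma^1_1$-hard whether Refuter can force an infinite play of a given machine.
\item From a Turing machine $T$ one can compute a deterministic machine whose play has bounded counters if $T$ halts, and is not recurrent otherwise.
\end{enumerate}
\end{lemma}
\begin{proofqed}
(1) Let $\mathcal A$ be a $\Sigma^0_3$ payoff, with Refuter as player I. All steps below are uniform in an index of $\mathcal A$. We first let the players write a move $m$ bit by bit as $1^m0$, so that Refuter is to move iff the number of zeros so far is even. Let $\mathcal A'$ contain the bit sequences that code a member of $\mathcal A$, and those with a finite odd number of zeros. Thus a player who never completes a move loses. Hence Refuter can force $\mathcal A'$ iff I can force $\mathcal A$.

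The set $\mathcal A'$ is $\Sigma^0_3$, so there is a computable relation $R$ such that $b\in\mathcal A'$ iff, for some $m$, we have $R(m,b{\restriction}n)$ for infinitely many $n$. For a bit string $s$, let $\rho(s)$ be the least $m\le|s|$ with $R(m,s)$, or $|s|$ if there is none. Then $b\in\mathcal A'$ iff $\liminf_n\rho(b{\restriction}n)<\infty$.

The machine works in rounds. A round begins with $\rho(s)$ in counter~1, a code of the history $s$ in counter~2, and all other counters zero; the empty history has code $0$. The machine determines who is to move and obtains the next bit $c$ by $\ins{or}$ or $\ins{and}$. Without touching counter~1, it computes $\rho(s)$, $\rho(sc)$ and the code of $sc$. It then moves counter~1 monotonically from $\rho(s)$ to $\rho(sc)$, clears counter~2, writes the new code into it, and clears the remaining counters. Every counter except the first vanishes in each round, and the lower limit of the first is $\liminf_n\rho(b{\restriction}n)$. So a play is recurrent iff its bit sequence lies in $\mathcal A'$.

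(2) Given a computable tree on $\Nat$, let Refuter guess one number after another, and halt when the sequence leaves the tree. He can play forever iff the tree has an infinite branch.

(3) Simulate $T$, incrementing an extra counter after each simulated step, and enter an idle loop if $T$ halts.
\end{proofqed}

\section{Counter Games in a Custom Signature}\label{sec:custom}

Fix a machine $M$ with $k$ counters. We use a unary symbol $Z$, binary symbols $S$ and $\prec$, and a $k$-ary symbol $q$ for every state $q$. A counter value $n$ is represented by the top of a \emph{stack} $a_0,\dots,a_n$ with $Z\,a_0$ and $S\,a_j\,a_{j+1}$. The atom $q\,\vec x$ is meant to say that Prover wins from the corresponding configuration. Representing states by proof goals is a familiar technique (see e.g.~\cite{SUZ16}). What we add is a penalty for identifying two elements of a stack in use.

Let $\Ax$ be the conjunction of the universal closures of the following formulas. The first group expresses the penalty, for all states $q$ and counters $i$:
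\begin{equation}\label{eq:order}
\begin{array}{c@{\qquad}c}
S\,x\,y\to x\prec y, & x\prec y\land y\prec z\to x\prec z,\\[2pt]
x\prec x\land x\prec y\to y\prec y, & x_i\prec x_i\to q\,\vec x.
\end{array}
\end{equation}
The second group describes the instruction of each state $q$, where $\vec x[y/i]$ is $\vec x$ with $y$ in position $i$:
\[\begin{array}{l@{\qquad}l}
\ins{inc}(i,q') & (\forall y.\,S\,x_i\,y\to q'\,\vec x[y/i])\to q\,\vec x\\
\ins{dec}(i,q',q'') & Z\,x_i\land q'\,\vec x\to q\,\vec x\quad\text{and}\quad S\,y\,x_i\land q''\,\vec x[y/i]\to q\,\vec x\\
\ins{or}(q',q'') & q'\,\vec x\lor q''\,\vec x\to q\,\vec x\\
\ins{and}(q',q'') & q'\,\vec x\land q''\,\vec x\to q\,\vec x\\
\ins{guess}(i,q') & (\forall y.\,q'\,\vec x[y/i])\to q\,\vec x\quad\text{and}\quad Z\,y\lor\exists x.\,S\,x\,y\\
\ins{halt} & q\,\vec x
\end{array}\]
Finally, we put
\[\phi_M:=\Ax\to\forall z.\,Z\,z\to q_0\,z\dots z.\]
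Call a Kripke model \emph{flat} if $D$ is finite and every element exists at every world. Flat models are listable.

\begin{theorem}\label{thm:custom}\leavevmode
\begin{enumerate}
\item If $M$ does not use $\ins{guess}$, then Refuter can force a recurrent play iff $\phi_M$ is refuted in a Noetherian Kripke model, iff $\phi_M$ is refuted in a Noetherian model.
\item Refuter can force an infinite play iff $\phi_M$ is refuted in a streamless Kripke model.
\item If $M$ is deterministic and its play has bounded counters, then $\phi_M$ is refuted in a flat model.
\end{enumerate}
\end{theorem}
\begin{proofqed}
Combine Lemmas~\ref{lem:model} and~\ref{lem:strategy} below.
\end{proofqed}

\begin{lemma}\label{lem:model}
In the three cases of Theorem~\ref{thm:custom}, the stated condition on plays yields a Kripke model refuting $\phi_M$ that is Noetherian, streamless, or flat, respectively.
\end{lemma}
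\begin{proofqed}
Let $W$ be the tree of finite plays that follow Refuter's strategy, ordered by extension. In each case we specify a $k$-tuple $\vec t(w)$ of elements existing at $w$, and for $\vec a$ existing at $w$ we define
\begin{equation}\label{eq:q}
w\nVdash q\,\vec a\quad\text{iff}\quad\text{some $v\ge w$ ends in state $q$ and has $\vec t(v)=\vec a$.}
\end{equation}
This makes the truth of $q\,\vec a$ persistent.

(1) There is an element $z$ existing everywhere. For each $v\in W$ whose last step is an increment, there is an element $e_v$ existing from $v$ onwards. Every counter has a stack, which initially consists of $z$. The increment leading to $v$ pushes $e_v$, and a decrement pops. Let $\vec t(w)$ be the tuple of top elements. An element that exists at $w$ is \emph{live} if it is on a stack and \emph{dead} otherwise. Dead elements stay dead. At $w$ we declare that
\begin{itemize}
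\item $a=b$ holds iff $a$ and $b$ are identical or both dead;
\item $Z\,a$ holds iff $a$ is $z$;
\item $S\,a\,b$ holds iff $b$ is dead or lies directly above $a$ on a stack;
\item $a\prec b$ holds iff $b$ is dead or lies strictly above $a$ on a stack.
\end{itemize}
These atoms are persistent, because the part of a stack below $b$ does not change while $b$ is live. They respect equality. So do the atoms $q\,\vec a$, which by \eqref{eq:q} hold as soon as some $a_i$ is dead. Moreover, $a\prec a$ holds iff $a$ is dead, and an element other than $z$ lies on at most one stack. The axioms \eqref{eq:order} follow.

For the instruction axioms, let $w\nVdash q\,\vec a$, as witnessed by $v\ge w$. The $a_i$ are live at $v$, hence at $w$. We show that $w$ does not force the premise.
\begin{itemize}
\item For $\ins{inc}$, the successor $v'$ of $v$ forces $S\,a_i\,e_{v'}$ but not $q'\,\vec a[e_{v'}/i]$.
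\item For $\ins{dec}$, if $w\Vdash Z\,a_i$ then counter $i$ is zero at $v$, and the successor of $v$ witnesses $w\nVdash q'\,\vec a$. If $w\Vdash S\,b\,a_i$, then $b$ lies directly below $a_i$ on stack $i$, both at $w$ and at $v$. The successor of $v$ then witnesses $w\nVdash q''\,\vec a[b/i]$.
\item For $\ins{or}$, both successors of $v$ lie in $W$, so $w$ forces neither disjunct. For $\ins{and}$, one of them lies in $W$, so one conjunct fails.
\item The instruction $\ins{halt}$ is never reached in $W$.
\end{itemize}
Thus $\Ax$ holds everywhere, and the root does not force $q_0\,z\dots z$.

It remains to apply Lemma~\ref{lem:kripke}. Only finitely many elements exist at each world, which settles eventually constant chains. Any other chain determines a recurrent play. The elements that die during this play form at most one class of the limit. An element that never dies occupies a fixed position of a stack forever, and this position is at most the lower limit of the counter. Hence there are only finitely many such elements.

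(2) Let the elements existing at $w$ be $0,\dots,m_w$, where $m_w$ is the largest counter value seen in $w$. Interpret $=,Z,S,\prec$ as identity, zero, successor and $<$, and let $\vec t(w)$ be the tuple of counter values. The axioms \eqref{eq:order} and $Z\,y\lor\exists x.\,S\,x\,y$ clearly hold. The instruction axioms are verified as before, with $\ins{guess}$ treated like $\ins{inc}$. Every $D_w$ is finite.

(3) Proceed as in (2), with all $m_w$ replaced by one bound on the counters.
\end{proofqed}

\begin{lemma}\label{lem:strategy}
If $M$ does not use $\ins{guess}$ and $\phi_M$ is refuted in a Noetherian model, then Refuter can force a recurrent play. If $M$ is arbitrary and $\phi_M$ is refuted in a streamless Kripke model, then he can force an infinite play.
\end{lemma}
\begin{proofqed}
Refuter maintains a value $U\le\sem\Ax$, which only decreases. For each counter with value $n$ he maintains a stack $a_0,\dots,a_n$ in $D$ such that $U$ lies below $\sem{Z\,a_0}$, all $Ea_j$ and all $\sem{S\,a_j\,a_{j+1}}$. His invariant is
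\[U\nleq\sem{q\,\vec t},\]
where $q$ is the current state and $\vec t$ is the tuple of top elements. As $\phi_M$ is refuted, he can begin with $U=\sem\Ax\land Ez\land\sem{Z\,z}$ for a suitable $z$.

The invariant excludes $\ins{halt}$, and it implies that $U$ is not below the premise of any axiom with conclusion $q\,\vec t$. For $\ins{inc}$ this yields $b$ with $U\land Eb\land\sem{S\,t_i\,b}\nleq\sem{q'\,\vec t[b/i]}$. Refuter takes the left-hand side as the new $U$ and pushes $b$. For $\ins{dec}$, the applicable axiom shows that the invariant survives the step, in which stack $i$ is popped unless the counter is zero. For $\ins{or}$ the invariant holds for both successor states. For $\ins{and}$ it holds for at least one, which Refuter chooses. So the play is infinite in the absence of $\ins{guess}$.

For the first claim, Refuter additionally applies Lemma~\ref{lem:php}(1) after every step. He makes $U$ stable for $(\sem{q\,\vec t},C,I)$, where $C$ contains the elements used so far and $I$ the equations between them. Suppose that counter $i$ tends to infinity. Then every position of its stack is eventually constant, giving a sequence $a_0,a_1,\dots$ By Lemma~\ref{lem:php}(2) there are $j<j'$ such that eventually $U\le\sem{a_j=a_{j'}}$. At a sufficiently late stage the stack begins with $a_0,\dots,a_{j'}$, so $U$ also lies below $\sem{a_j\prec a_{j'}}$ and $\sem{a_j\prec t_i}$. Hence $U$ lies below $\sem{a_j\prec a_j}$, and by \eqref{eq:order} below $\sem{t_i\prec t_i}$ and $\sem{q\,\vec t}$. This contradicts the invariant.

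For the second claim we must treat $\ins{guess}$. There are $w\in U$ and $b_0$ existing at $w$ with $w\nVdash q'\,\vec t[b_0/i]$. As long as $w\nVdash Z\,b_j$, we can choose $b_{j+1}$ existing at $w$ with $w\Vdash S\,b_{j+1}\,b_j$. If this went on forever, two of the $b_j$ would be equal at $w$, since $D_w$ is finite. By \eqref{eq:order}, $w$ would then force $b_0\prec b_0$ and $q'\,\vec t[b_0/i]$. So $w\Vdash Z\,b_n$ for some $n$. Refuter guesses $n$, takes $b_n,\dots,b_0$ as stack $i$, and replaces $U$ by the cone above $w$.
\end{proofqed}

\section{Compressing the Signature}\label{sec:compress}

Call a sentence \emph{plain} if it contains neither $\bot$, nor equality, nor function symbols, nor nullary relation symbols. The sentences $\phi_M$ are plain. We now translate plain sentences into an arbitrary nontrivial signature, and also pass from refutability to satisfiability.

\begin{theorem}\label{thm:compress}
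Let $\Sigma$ be nontrivial. From a plain sentence $\psi$ one can compute a sentence $\psi^\flat$ over $\Sigma$ with the following properties.
\begin{enumerate}
\item If $\psi^\flat$ is refuted in a Noetherian model, then so is $\psi$. The same holds for streamless Kripke models.
\item If $\psi$ is refuted in a Kripke model that is Noetherian, streamless, or flat, then $\psi^\flat$ is refuted in a Kripke model of the same kind.
\item Under the hypothesis of (2), $\neg\psi^\flat$ is satisfied in a Kripke model that is Noetherian, streamless, or bounded, respectively.
\end{enumerate}
\end{theorem}

The translation is a variant of Kripke's trick~\cite{Kri62} in its intuitionistic form~\cite{KKZ05,RS19}, which records the failure of an atom in an additional world. Let $m$ be the largest arity in $\psi$. Let $\Pi$ consist of fresh variables $o,g,d,f,c_1,\dots,c_m$ and a fresh variable $c_R$ for each symbol $R$ of $\psi$. We write $P\,x$ for $x=o$ if $\Sigma$ contains equality. Otherwise we write $P\,x$ for $Q\,x\dots x$, where $Q$ is a fixed symbol of positive arity. Put
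\begin{align*}
\Dom\,x&:=P\,g\lor\bigl(P\,x\to(P\,d\leftrightarrow P\,f)\bigr),\\
(R\,x_1\dots x_n)^*&:=\textstyle P\,g\lor\bigl(P\,c_R\to\bigvee_{i=1}^n(P\,c_i\land P\,x_i\to P\,f)\bigr).
\end{align*}
Extend $(\cdot)^*$ so that it commutes with the connectives and relativises the quantifiers to $\Dom$. Finally, let
\[\theta:=(\exists x.\,\Dom\,x)\to\psi^*\qquad\text{and}\qquad\psi^\flat:=\forall\Pi.\,\theta.\]
As $\bot$ does not occur in $\psi$, induction shows that $P\,g$ implies $A^*$ for every subformula $A$ of $\psi$. The next three subsections prove the three claims.

\subsection{Recovering a Countermodel}

Let $\MM$ refute $\psi^\flat$. Choose values for $\Pi$ such that $U:=\bigwedge_{p\in\Pi}Ep\land\sem{\exists x.\,\Dom\,x}$ is not below $\sem{\psi^*}$, and restrict $\MM$ to $U$. Define $\MM'$ on the same algebra and set by
\[\sem{a=b}':=\sem{a=b}\land\sem{\Dom\,a},\qquad\sem{R\,\vec a}':=\sem{(R\,\vec a)^*}.\]
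This is a model with $E'a=Ea\land\sem{\Dom\,a}$. Hence $\sem A'=\sem{A^*}$ for the subformulas $A$ of $\psi$, and $\MM'$ refutes $\psi$. Induction on $\alpha$ gives $\Br_\alpha(l)\land\bigwedge_{a\in l}E'a\le\Br'_\alpha(l)$, so $\MM'$ is Noetherian if $\MM$ is. If $\MM$ is a Kripke model, then so is $\MM'$, and $D'_w\subseteq D_w$. This proves (1).

\subsection{Recording Atoms in Additional Worlds}

Let $\KK$ be a Kripke model with a world $r\nVdash\psi$. We call its worlds and elements \emph{old}. To obtain $\KK^\flat$, first add the members of $\Pi$ as new elements, which exist everywhere and serve as the values of the corresponding variables. At old worlds they are equal only to themselves. Call an element \emph{marked} at a world if it is equal to $o$ there.

Next add the following new worlds above each old world $w$. They have the same elements as $w$, and their equality arises from that of $w$ by merging the indicated elements into one class.
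\begin{enumerate}
\item[(a)] Two maximal worlds, marking $\Pi\setminus\{d\}$ and $\Pi\setminus\{f\}$, respectively.
\item[(b)] For each $R$ and each tuple $a_1,\dots,a_n$ of old elements existing at $w$ with $w\nVdash R\,\vec a$, a world $u$ marking $o,g,c_R$. Above $u$ lie exactly $n$ further worlds $u_1,\dots,u_n$, all maximal. The world $u_i$ additionally marks $c_i$ and the elements equal to $a_i$ at $w$.
\end{enumerate}
If $Q$ is used, let $Q\,\vec a$ hold iff $a_1$ is marked. All other relations of $\Sigma$ are empty, and all functions have the constant value $o$. In either reading, $P\,a$ says that $a$ is marked. Since new worlds mark $g$, they force all formulas $A^*$.

Let $w$ be old, so that $g$ is unmarked at $w$. Then $w\Vdash\Dom\,a$ iff $a$ is old. Indeed, an old element is marked only at worlds $u_i$, where neither $d$ nor $f$ is. A new element is marked at one of the worlds in (a), where exactly one of $d$ and $f$ is.

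For old $\vec a$ existing at $w$, we claim that $w\Vdash(R\,\vec a)^*$ iff $w\Vdash R\,\vec a$ in $\KK$. If $R\,\vec a$ fails at $w$, then the world $u$ from (b) marks $c_R$, and $u_i$ shows that the $i$-th disjunct fails at $u$. Conversely, let $(R\,\vec a)^*$ fail at $w$. Then some $v\ge w$ marks $c_R$ and, for each $i$, some world $\ge v$ marks both $c_i$ and $a_i$. As $a_1$ is old, $v$ is not of type (a). So $v$ was added in (b), for the symbol $R$, an old world $w'\ge w$ and a tuple $\vec b$ with $w'\nVdash R\,\vec b$. Among these worlds only $u_i$ marks $c_i$. Hence $a_i$ equals $b_i$ at $w'$ for all $i$, and $R\,\vec a$ fails at $w'$ and at $w$.

Induction now shows that, for old worlds and old arguments, $w\Vdash A^*$ in $\KK^\flat$ iff $w\Vdash A$ in $\KK$. The new worlds do not affect the clauses for $\to$ and $\forall$, because they force all translated formulas. Thus $r\nVdash\theta$.

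Each world at or added above $w$ has at most $|D_w|+|\Pi|$ classes. A chain either stays among the old worlds, where its limit grows by $\Pi$, or is eventually constant. By Lemma~\ref{lem:kripke}, $\KK^\flat$ is Noetherian or streamless if $\KK$ is, and flatness is clearly preserved. This proves (2).

\subsection{From Refutability to Satisfiability}

To satisfy $\neg\psi^\flat$, we start a fresh copy of $\KK^\flat$ above every world and collapse everything that came before. The worlds of $\KK^\omega$ are the nonempty finite sequences of worlds of $\KK^\flat$, ordered by
\[(w_1,\dots,w_n)\le(v_1,\dots,v_{n'})\quad\text{iff}\quad n\le n',\ \ w_j=v_j\text{ for }j<n,\ \text{ and }w_n\le v_n.\]
At $(w_1,\dots,w_n)$ there exist the pairs $(j,a)$ such that $j\le n$ and $a$ exists at $w_j$. We call $j$ the \emph{level} of $(j,a)$. Elements of level $n$ are compared as at $w_n$, and all elements of lower level join the class of $(n,o)$. This equality is persistent. The symbols of $\Sigma$ are interpreted as before, with $(1,o)$ in the role of $o$.

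Give each $p\in\Pi$ the value $(n,p)$. At sequences longer than $n$, all these values are marked. Inspection of $\theta$ shows that each of its subformulas of the form $A\to B$ or $\forall x.A$ holds there, whatever the values of the remaining variables. By induction, a subformula of $\theta$ with arguments of level $n$ therefore holds at $(w_1,\dots,w_n)$ iff it holds at $w_n$ in $\KK^\flat$. In particular, no sequence ending in $r$ forces $\psi^\flat$. Every world lies below such a sequence, so $\KK^\omega$ satisfies $\neg\psi^\flat$.

The domain at $(w_1,\dots,w_n)$ has the same size as that at $w_n$. This settles the streamless and the flat case. If the sequences in a chain have bounded length, its limit is the limit of a chain in $\KK^\flat$. Otherwise every element is eventually marked, and the limit is a singleton. So $\KK^\omega$ is Noetherian if $\KK^\flat$ is. This completes the proof of Theorem~\ref{thm:compress}.\qed

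\section{Upper Bounds}\label{sec:upper}

For the upper bounds we may assume that sentences contain equality but no function symbols. Indeed, function symbols can be replaced by their graphs, with totality and functionality added as a premise. This preserves refutability in each of our classes, since they are closed under restriction.

\subsection{A Game for Noetherian Validity}

We describe a game in which Refuter reveals a countermodel piece by piece. Its moves are those of semantic tableaux, as in other games for intuitionistic logic~\cite{Urz16,Pyl23}. Finiteness enters through the winning condition.

Fix a sentence $\phi$. For a set $C\subseteq\Nat$ of parameters, let $I(C)$ consist of all closed instances over $C$ of subformulas of $\phi$, of equations, and of atoms with a relation symbol from $\phi$. A \emph{position} is a pair $(C,\Gamma)$, with $C$ finite and nonempty and $\Gamma\subseteq I(C)$, that satisfies the following conditions for sentences in $I(C)$ and $c\in C$:
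\begin{itemize}
\item the equations in $\Gamma$ form an equivalence on $C$ that is a congruence for the atoms in $\Gamma$, and $\bot\notin\Gamma$;
\item $A\land B\in\Gamma$ iff both conjuncts are in $\Gamma$, and $A\lor B\in\Gamma$ iff some disjunct is;
\item if $A\to B$ and $A$ are in $\Gamma$, then so is $B$;
\item $\forall x.A\in\Gamma$ implies $A(c)\in\Gamma$, and $A(c)\in\Gamma$ implies $\exists x.A\in\Gamma$.
\end{itemize}
It is \emph{witnessed} if every existential sentence in $\Gamma$ has an instance in $\Gamma$.

\begin{definition}
In the game $G(\phi)$, Refuter opens with a position $(C,\Gamma)$ such that $\phi\notin\Gamma$. At a position $(C,\Gamma)$, Prover either \emph{passes} or \emph{challenges} an implication or universal sentence in $I(C)\setminus\Gamma$. Refuter must answer with a position $(C',\Gamma')$ such that $C\subseteq C'$, $\Gamma\subseteq\Gamma'$, every existential sentence in $\Gamma$ has an instance in $\Gamma'$, and
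\begin{itemize}
\item $\Gamma'\cap I(C)=\Gamma$, if Prover passed;
\item $A\in\Gamma'$ and $B\notin\Gamma'$, if she challenged $A\to B$;
\item $A(c)\notin\Gamma'$ for some $c\in C'$, if she challenged $\forall x.A$.
\end{itemize}
For a finite or infinite play $x$, let $C_x$ and $\Gamma_x$ be the unions of the sets played. Refuter wins $x$ if it is infinite and the equations in $\Gamma_x$ divide $C_x$ into finitely many classes. The game $G^\Kr(\phi)$ is the same, except that all positions must be witnessed.
\end{definition}

\begin{theorem}\label{thm:game}
A sentence $\phi$ is refuted in a Noetherian model iff Refuter has a winning strategy in $G(\phi)$.
\end{theorem}
\begin{proofqed}
Suppose that $\phi$ is refuted in a Noetherian model. Refuter uses elements of $D$ as parameters, numbering them as they appear. He maintains $U$, $V$ and $C$ such that $U$ is stable for $(V,C,I(C))$, and he plays $\Gamma:=\{A\in I(C)\mid U\le\sem A\}$. This is a position. The only condition that needs stability is the one on disjunctions: if $U\le\sem A\lor\sem B$, then, say, $U\land\sem A\nleq V$, and so $A\in\Gamma$.

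He opens by taking $V:=\sem\phi$, choosing $a$ with $Ea\nleq V$, and applying Lemma~\ref{lem:php}(1) to $Ea$ and $C:=\{a\}$. Each answer is prepared in three steps.
\begin{enumerate}
\item If $A\to B$ was challenged, he replaces $(U,V)$ by $(U\land\sem A,\sem B)$. If $\forall x.A$ was challenged, he chooses $a$ with $U\land Ea\nleq\sem{A(a)}$, takes these two values as $(U,V)$, and adds $a$ to $C$. After a pass he changes nothing.
\item For each $\exists x.A\in\Gamma$ in turn, he chooses $a$ with $U\land Ea\land\sem{A(a)}\nleq V$, shrinks $U$ to this value, and adds $a$ to $C$.
\item He makes $U$ stable again by Lemma~\ref{lem:php}(1).
\end{enumerate}
The answer to a challenge is legal because $U\nleq V$. After a pass, $V$ is unchanged, so the stability of the previous $U$ gives $\Gamma'\cap I(C)=\Gamma$. By Lemma~\ref{lem:php}(2), Refuter wins.

Conversely, fix a winning strategy and let $X$ be the set of infinite plays following it. For a finite play $p$ that follows it and ends in a position, let $[p]\subseteq X$ be the set of its extensions. These sets are nonempty and form the base of a topology. Let $H$ be the algebra of open sets, let $D:=\Nat$, and put $\sem A:=\{x\mid A\in\Gamma_x\}$ for atoms and equations. This is a model with $Ec=\{x\mid c\in C_x\}$. We claim that
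\[x\in\sem A\quad\text{iff}\quad A\in\Gamma_x\qquad\text{for all }x\in X\text{ and }A\in I(C_x).\]
We use induction on $A$. The cases of $\bot,\land,\lor,\exists$ follow directly from the rules. If $A\to B\in\Gamma_x$, then it lies in $\Gamma_p$ for some initial part $p$ of $x$. Thus $[p]\cap\sem A\subseteq\sem B$, and $x\in\sem{A\to B}$. If $A\to B\notin\Gamma_x$, then after any sufficiently long initial part $p$ of $x$, Prover can challenge it and then pass forever. This gives $y\in[p]$ with $A\in\Gamma_y$ and $B\notin\Gamma_y$. So every neighbourhood of $x$ meets $\sem A\setminus\sem B$, and $x\notin\sem{A\to B}$. The universal case is the same, with $Ec$ and $\sem{A(c)}$ in place of $\sem A$ and $\sem B$. The claim follows. Applied to the play in which Prover always passes, it shows that $\phi$ is refuted.

Suppose that the model is not Noetherian. Then $[p_0]=X\nsubseteq\Br(l_0)$ for the opening move $p_0$ and $l_0:=\nil$. Given $[p_n]\nsubseteq\Br(l_n)$, the fixpoint equation provides $c$ and a point $y\in[p_n]\cap Ec$ outside $\Br(c\cons l_n)$. Put $l_{n+1}:=c\cons l_n$, and let $p_{n+1}$ be an initial part of $y$ that is longer than $p_n$ and has $c\in C_{p_{n+1}}$. Then $[p_{n+1}]\nsubseteq\Br(l_{n+1})$. No $\Gamma_{p_n}$ contains an equation between two entries of $l_n$, since otherwise $[p_n]\subseteq\Dup(l_n)$. Hence the union of the $p_n$ follows the strategy and has infinitely many classes, a contradiction.
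\end{proofqed}

\begin{theorem}\label{thm:kgame}
A sentence $\phi$ is refuted in a streamless Kripke model iff Refuter has a strategy to play forever in $G^\Kr(\phi)$. It is refuted in a Noetherian Kripke model iff he has a winning strategy in $G^\Kr(\phi)$.
\end{theorem}
\begin{proofqed}
Given a countermodel in which every $D_w$ is finite, Refuter maintains a world $w$, starting with one that does not force $\phi$. He enlarges $C$ so that it represents all of $D_w$, and plays the sentences of $I(C)$ forced at $w$. This position is witnessed. After a pass he repeats it, and after a challenge he moves to a later world providing a counterexample. The classes of the play are those of the limit of his chain of worlds. By Lemma~\ref{lem:kripke}, he wins if the model is Noetherian.

Conversely, take as worlds the finite plays $p$ that follow a given strategy and end in a position. The elements existing at $p$ are those of $C_p$, and the true atoms and equations are those in $\Gamma_p$. By induction, $p\Vdash A$ iff $A\in\Gamma_p$, for $A\in I(C_p)$. Here the case of $\exists$ uses that positions are witnessed, and the cases of $\to$ and $\forall$ use the challenges. So the root does not force $\phi$, and every $D_p$ is finite. A chain is eventually constant or determines an infinite play. Thus the model is Noetherian if the strategy is winning.
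\end{proofqed}

\begin{corollary}\label{cor:upper}
For every signature $\Sigma$, the sets $\VAL_\noe(\Sigma)$ and $\VAL^\Kr_\noe(\Sigma)$ are in $\GP$, and $\VAL^\Kr_\str(\Sigma)$ is in $\Pi^1_1$.
\end{corollary}
\begin{proofqed}
Code moves by numbers, and let the first player who breaks a rule lose. Legality is decidable. A legal play with positions $(C_n,\Gamma_n)$ is won by Refuter iff
\[\exists k\ \forall m\ \forall c\in C_m\ \exists n\ \exists c'\le k.\ (c=c')\in\Gamma_n.\]
So his payoff in both games is $\Sigma^0_3$, uniformly in $\phi$. That a strategy allows him to play forever is an arithmetical property of the strategy, so the existence of one is $\Sigma^1_1$.
\end{proofqed}

\subsection{Bounded and Listable Domains}

\begin{lemma}\label{lem:bounded}
For every signature $\Sigma$, the sets $\VAL_\bnd(\Sigma)$ and $\VAL_\lis(\Sigma)$ are in $\Pi^0_1$ and agree with their Kripke versions. Moreover, $\SAT_\lis(\Sigma)$ is classical finite satisfiability.
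\end{lemma}
\begin{proofqed}
By soundness and Kripke completeness, in both semantics $\phi$ is valid over bounded domains iff all $\beta_n\to\phi$ are derivable. Likewise, since $\lambda_n$ implies $\beta_n$, it is valid over listable domains iff all $\beta_n\to(\lambda_n\to\phi)$ are derivable. So it suffices to decide, given $n$ and $\chi$, whether $\chi$ is refuted in a Kripke model with $|D_w|\le n$ for all $w$.

This is the case iff there is a set $\mathcal S$ of witnessed positions for $\chi$ with parameters among $1,\dots,n$ that has two properties. First, some member of $\mathcal S$ omits $\chi$. Second, for each $(C,\Gamma)\in\mathcal S$ and each challenge to it, there are $(C',\Gamma')\in\mathcal S$ and $h:C\to C'$ such that $h(\Gamma)\subseteq\Gamma'$ and $\Gamma'$ meets the image of the challenge under $h$.

Indeed, a countermodel yields such a set if we number each $D_w$ and record the sentences forced at $w$. Conversely, given $\mathcal S$, Refuter can play forever in $G^\Kr(\chi)$. He keeps a surjection $\pi$ from his parameters onto those of a member $(C,\Gamma)$ of $\mathcal S$ and plays the preimage of $\Gamma$. After a challenge he extends $h\circ\pi$ to a surjection onto $C'$ by adding fresh parameters. His positions have at most $n$ classes, and so do the worlds of the model built in Theorem~\ref{thm:kgame}. As there are only finitely many candidates for $\mathcal S$, the problem is decidable.

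Finally, let $\phi$ be satisfied in a listable model. Then some $\lambda_n\land\phi$ is consistent, hence forced at a world $w$ of a Kripke model. Above $w$, every element equals one of $n$ fixed elements. Choose $v\ge w$ at which the set of forced equations and atoms, over these elements and the symbols of $\phi$, is maximal. Forcing at $v$ is then classical truth in the finite structure $D_v$. The converse is clear.
\end{proofqed}

\subsection{Completeness for Streamless Domains}

Outside Kripke semantics, a streamless domain can map onto an arbitrary one. The construction follows the idea of Russell's pairs of socks: each element receives two copies, and no choice between them can be made infinitely often.

\begin{theorem}\label{thm:streamless}
A sentence without equality and function symbols is valid in all streamless models iff it is intuitionistically derivable.
\end{theorem}
\begin{proofqed}
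One direction is soundness. An underivable sentence is refuted in a Kripke model, say with worlds $W$ and elements $D$. Put $D':=D\times\{0,1\}$. Let $Y$ be the set of those $y\subseteq D'$ that contain $(a,0)$ or $(a,1)$ for every $a\in D$. Its basic open sets are $Y_s:=\{y\in Y\mid s\subseteq y\}$ for finite $s\subseteq D'$. Let $H'$ be the algebra of open subsets of $W\times Y$, where the open sets of $W$ are the upward closed ones. Define a model on $D'$ in which equations between distinct elements have the value $\emptyset$ and
\[E'(a,i):=Ea\times Y_{\{(a,i)\}},\qquad\sem{R\,(a_1,i_1)\dots(a_n,i_n)}':=\sem{R\,\vec a}\times Y.\]
The map $O\mapsto O\times Y$ is injective and preserves joins, meets and implication. Also, $E'(a,0)\cup E'(a,1)=Ea\times Y$. By induction, every equality-free formula has the value $O\times Y$, where $O$ is its original value at the first components of its arguments. So our sentence is still refuted.

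Let $F$ be a stream on $U$ and let $(w,y)\in U$. Choose a finite $s\subseteq y$ with $\{w\}\times Y_s\subseteq U$. Every open set that meets $\{w\}\times Y$ contains the point $(w,D')$. For fixed $n$, the open sets $F(n,e)$ are pairwise disjoint and cover $U$. Hence a single one of them, say $F(n,e_n)$, includes $\{w\}\times Y_s$. As $F(n,e_n)\subseteq E'e_n$, every member of $Y_s$ contains $e_n$. Since $D'\setminus\{e_n\}\in Y$, this forces $e_n\in s$. So $e_i$ and $e_j$ coincide for some $i<j$, and the stream has a duplicate at $(w,y)$.
\end{proofqed}

\section{Signature Classification}\label{sec:class}

We now combine the lower and upper bounds.

\begin{theorem}\label{thm:trivial}
If $\Sigma$ is trivial, then all the problems $\SAT_{\mathsf c}(\Sigma)$ and $\VAL_{\mathsf c}(\Sigma)$ and their Kripke versions are decidable.
\end{theorem}
\begin{proofqed}
No terms occur in formulas, so all quantifiers can be deleted. A propositional Kripke countermodel becomes flat when equipped with a single element. Thus validity is intuitionistic propositional validity in every case.
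\end{proofqed}

\begin{theorem}[Noetherian Trakhtenbrot]\label{thm:main}
If $\Sigma$ contains equality or a relation symbol of positive arity, then $\SAT_\noe(\Sigma)$ and $\SAT^\Kr_\noe(\Sigma)$ are $\GS$-complete, and $\VAL_\noe(\Sigma)$ and $\VAL^\Kr_\noe(\Sigma)$ are $\GP$-complete.
\end{theorem}
\begin{proofqed}
The upper bounds follow from Corollary~\ref{cor:upper}. Let $M$ be a machine without $\ins{guess}$. If Refuter can force a recurrent play, then $\neg\phi_M^\flat$ is satisfied in a Noetherian Kripke model, by Theorems~\ref{thm:custom}(1) and~\ref{thm:compress}(3). Any model satisfying $\neg\phi_M^\flat$ refutes $\phi_M^\flat$. If $\phi_M^\flat$ is refuted in a Noetherian model, then Refuter can force a recurrent play, by Theorems~\ref{thm:compress}(1) and~\ref{thm:custom}(1). So these conditions are equivalent, in either semantics, and Lemma~\ref{lem:seed}(1) gives hardness.
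\end{proofqed}

\begin{theorem}\label{thm:others}
Let $\Sigma$ contain equality or a relation symbol of positive arity.
\begin{enumerate}
\item $\VAL_\lis(\Sigma)$ and $\VAL_\bnd(\Sigma)$ are $\Pi^0_1$-complete, and $\SAT_\bnd(\Sigma)$ is $\Sigma^0_1$-complete.
\item $\VAL^\Kr_\str(\Sigma)$ is $\Pi^1_1$-complete, and $\SAT^\Kr_\str(\Sigma)$ is $\Sigma^1_1$-complete.
\item If $\Sigma$ has neither equality nor function symbols, then $\VAL_\str(\Sigma)$ is enumerable.
\end{enumerate}
\end{theorem}
\begin{proofqed}
(1) The upper bounds are in Lemma~\ref{lem:bounded}. Let $M$ be obtained from $T$ by Lemma~\ref{lem:seed}(3), and apply Theorems~\ref{thm:custom} and~\ref{thm:compress}. If $T$ halts, then $\phi_M^\flat$ is refuted in a flat model and $\neg\phi_M^\flat$ is satisfied in a bounded one. Otherwise $\phi_M^\flat$ is valid in all Noetherian models, hence in all bounded and all listable ones.

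(2) Argue as for Theorem~\ref{thm:main}, using Lemma~\ref{lem:seed}(2) and Theorem~\ref{thm:custom}(2).

(3) This follows from Theorem~\ref{thm:streamless}.
\end{proofqed}

Trakhtenbrot's theorem has two well-known consequences: there is no complete calculus, and the size of a smallest model has no computable bound. Both have Noetherian counterparts.

\begin{corollary}\label{cor:calculus}
For nontrivial $\Sigma$, the set $\VAL_\noe(\Sigma)$ is $\Delta^1_2$ but neither $\Sigma^1_1$ nor $\Pi^1_1$. In particular, no computable calculus with an $\omega$-rule is sound and complete for it.
\end{corollary}
\begin{proofqed}
By Theorem~\ref{thm:main}, the set is $\Delta^1_2$ and hard for both $\Sigma^1_1$ and $\Pi^1_1$. Derivability in such a calculus is $\Pi^1_1$.
\end{proofqed}

For the second counterpart, size is replaced by rank. Let $\eta_0$ be the closure ordinal of monotone $\GS$ inductive definitions. We use the following results of Welch~\cite[Theorems 2.7 and 2.17, Corollary 2.18]{Wel15} about the level $L_{\eta_0}$ of the constructible hierarchy.
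\begin{itemize}
\item Its $\Sigma_1$-theory is $\GS$-complete, and every set of integers in it is $\GS$.
\item It contains a winning strategy for I in every $\Sigma^0_3$ game that I wins.
\item It is the least $\Sigma_1$-elementary sublevel of a countable admissible level that satisfies $\Sigma_1$-separation.
\end{itemize}
It is a standard consequence of the last item that $\eta_0$ is a limit of admissible ordinals and that every $\alpha<\eta_0$ is coded by a real in $L_{\eta_0}$.

\begin{corollary}\label{cor:rank}
For nontrivial $\Sigma$, the set $\SAT_\noe(\Sigma)$ is many-one equivalent to the $\Sigma_1$-theory of $L_{\eta_0}$. Moreover, $\eta_0$ is the least ordinal $\alpha$ such that every sentence in $\SAT^\Kr_\noe(\Sigma)$ is satisfied in a Noetherian Kripke model of rank below $\alpha$.
\end{corollary}
\begin{proofqed}
The first claim is immediate from Theorem~\ref{thm:main}. If $\phi\in\SAT^\Kr_\noe(\Sigma)$, then Refuter has a winning strategy $\sigma\in L_{\eta_0}$ in $G^\Kr(\neg\phi)$. The model built from it in Theorem~\ref{thm:kgame} is computable in $\sigma$. There $\Br$ is given by a positive induction arithmetical in $\sigma$, so the rank is at most $\omega_1^\sigma<\eta_0$. Restricting to $\sem\phi$ does not increase the rank.

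Suppose that some $\alpha<\eta_0$ suffices. In a Kripke model, consider the pairs $(w,l)$ such that the entries of $l$ exist and are pairwise unequal at $w$. Call a map $r$ from these pairs to $\alpha$ a \emph{ranking} if $r(v,a\cons l)<r(w,l)$ whenever both sides are defined and $v\ge w$. A model of rank below $\alpha$ has a ranking, which sends $(w,l)$ to the least $\gamma$ with $w\in\Br_\gamma(l)$. A model with a ranking is Noetherian by Lemma~\ref{lem:kripke}. Both forcing and rankings pass to countable elementary substructures of the two-sorted structure of worlds and elements.

Hence $\phi\in\SAT^\Kr_\noe(\Sigma)$ iff $\phi$ is satisfied in a countable Kripke model with a ranking. This is $\Sigma^1_1$ in a code of $\alpha$. So $\SAT^\Kr_\noe(\Sigma)$ lies in $L_{\eta_0}$, and with it its Turing jump. The jump is then $\GS$ and reduces to $\SAT^\Kr_\noe(\Sigma)$ by Theorem~\ref{thm:main}, which is impossible.
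\end{proofqed}

\section{Discussion}\label{sec:disc}

Our results show which parts of the classification in~\cite{KL20} depend on its definitions. For satisfiability over listable domains, the decidability of relations is immaterial (Lemma~\ref{lem:bounded}). For validity it is essential, because without it even pure equality is undecidable. Listability is essential as well. Already over bounded domains the decidable monadic case disappears, and over Noetherian domains the enumerability of satisfiability is lost. The notions of finiteness in~\cite{CS10} are classically equivalent, yet their first-order logics range from $\Pi^0_1$ to $\GP$.

Corollary~\ref{cor:calculus} excludes the usual well-founded proof systems. On the other hand, determinacy and Theorem~\ref{thm:game} show that $\phi$ is valid over Noetherian domains iff Prover has a winning strategy in $G(\phi)$. Such a strategy may be read as a non-wellfounded tableau in which every infinite branch exhibits infinitely many elements that are never identified.

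One case is left open: we have not determined the complexity of $\VAL_\str(\Sigma)$ for nontrivial signatures with equality or function symbols. The doubling used in Theorem~\ref{thm:streamless} does not preserve equality, and iterating a function symbol produces streams. We have also not settled whether $\VAL_\noe(\Sigma)$ and $\VAL^\Kr_\noe(\Sigma)$, which have the same complexity, are the same set. Finally, our proofs are classical and have not been mechanised. The reductions themselves are simple syntactic maps, and it would be interesting to know how much determinacy their analysis requires.

\begin{thebibliography}{99}

\bibitem{BGG97} B\"orger, E., Gr\"adel, E., Gurevich, Y.: The Classical Decision Problem. Springer (1997)

\bibitem{CDT02} Cachat, T., Duparc, J., Thomas, W.: Solving pushdown games with a $\Sigma_3$ winning condition. In: CSL 2002. LNCS, vol.~2471. Springer (2002)

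\bibitem{CS10} Coquand, T., Spiwack, A.: Constructively finite? In: Contribuciones cient\'ificas en honor de Mirian Andr\'es G\'omez, pp.~217--230. Universidad de La Rioja (2010)

\bibitem{Dav64} Davis, M.: Infinite games of perfect information. In: Advances in Game Theory, pp.~85--101. Princeton University Press (1964)

\bibitem{FUV16} Firsov, D., Uustalu, T., Veltri, N.: Variations on Noetherianness. arXiv:1604.01186 (2016)

\bibitem{FS79} Fourman, M.P., Scott, D.S.: Sheaves and logic. In: Applications of Sheaves. Lecture Notes in Mathematics, vol.~753, pp.~302--401. Springer (1979)

\bibitem{KL20} Kirst, D., Larchey-Wendling, D.: Trakhtenbrot's theorem in Coq: a constructive approach to finite model theory. In: IJCAR 2020. arXiv:2004.07390

\bibitem{KL22} Kirst, D., Larchey-Wendling, D.: Trakhtenbrot's theorem in Coq: finite model theory through the constructive lens. Log. Methods Comput. Sci. 18(2) (2022)

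\bibitem{KKZ05} Kontchakov, R., Kurucz, A., Zakharyaschev, M.: Undecidability of first-order intuitionistic and modal logics with two variables. Bull. Symb. Log. 11(3), 428--438 (2005)

\bibitem{Kri62} Kripke, S.A.: The undecidability of monadic modal quantification theory. Z. Math. Logik Grundlagen Math. 8, 113--116 (1962)

\bibitem{Lif67} Lifschitz, V.A.: The decision problem for some constructive theories of equality (in Russian). Zap. Nauchn. Sem. LOMI 4 (1967)

\bibitem{MMO65} Maslov, S.Yu., Mints, G.E., Orevkov, V.P.: Unsolvability in the constructive predicate calculus of certain classes of formulas containing only monadic predicate variables. Soviet Math. Dokl. 6 (1965)

\bibitem{Mos09} Moschovakis, Y.N.: Descriptive Set Theory, 2nd edn. American Mathematical Society (2009)

\bibitem{Pyl23} Pyltsyn, I.: Generalizations of Mezhirov's game semantics to predicate superintuitionistic logics and the Casari formula. arXiv:2310.16206 (2023)

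\bibitem{Ryb25} Rybakov, M.: Recursive inseparability of classical theories of a binary predicate and non-classical logics of a unary predicate. arXiv:2505.00524 (2025)

\bibitem{Ryb26} Rybakov, M.: Incompleteness of intuitionistic predicate logic with respect to Kripke bundles over Noetherian frames. arXiv:2612.45016

\bibitem{RS19} Rybakov, M., Shkatov, D.: Undecidability of first-order modal and intuitionistic logics with two variables and one monadic predicate letter. Studia Logica 107(4), 695--717 (2019)

\bibitem{SUZ16} Schubert, A., Urzyczyn, P., Zdanowski, K.: On the Mints hierarchy in first-order intuitionistic logic. Log. Methods Comput. Sci. 12(4) (2016)

\bibitem{Skv05} Skvortsov, D.: The superintuitionistic predicate logic of finite Kripke frames is not recursively axiomatizable. J. Symb. Log. 70(2), 451--459 (2005)

\bibitem{Tra50} Trakhtenbrot, B.A.: The impossibility of an algorithm for the decidability problem on finite classes (in Russian). Dokl. Akad. Nauk SSSR 70(4), 569--572 (1950)

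\bibitem{TvD88} Troelstra, A.S., van Dalen, D.: Constructivism in Mathematics, vols.~I and~II. North-Holland (1988)

\bibitem{Urz16} Urzyczyn, P.: Intuitionistic games: determinacy, completeness, and normalization. Studia Logica 104 (2016)

\bibitem{Wel15} Welch, P.D.: $G_{\delta\sigma}$-games and generalized computation. arXiv:1509.09135 (2015)

\end{thebibliography}

\end{document}
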